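# On the number of differentiations in strong functional observers with bounded gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant with unknown input has an integrating functional observer with $\ell$ differentiations as soon as it satisfies a frequency inequality of index $\ell$. We show that this inequality does not bound the gain of the observer, and we determine exactly how many more differentiations are needed to bound it. Consider plants with $n$ states and $m$ inputs, with bounded state and measurement matrices, whose state satisfies the inequality of index $k$. Let the functional satisfy the inequality of index $\ell\le k+1$, tested on sums of $j$ exponentials. Let all these bounds hold with a common, sufficiently large constant. For linear time-invariant observers with a fixed time constant, the least number of differentiations that allows a gain bound common to all such plants is
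$$\ell+\max_{1\le d\le k+1}\Big\lceil\big(\min\{n,md\}-j\big)\Big(\frac{k+1}{d}-1\Big)\Big\rceil .$$
In particular, no additional differentiation is needed if and only if $j\ge\min\{n,mk\}$.

## I. Introduction

We consider the estimation problem of (Hautus, 1983) for the real system
$$\Sigma:\qquad \dot x=Ax+Bu,\qquad y=Cx+Du,\qquad z=Ex+Fu. \tag{1}$$
The state $x\in\mathbb R^n$ and the input $u\in\mathbb R^m$ are unknown, and $z$ is to be recovered from $y$. An observer $\Omega$ is a finite-dimensional LTI system with input $y$, output $\hat z$ and proper transfer matrix $W$. It is required to achieve
$$z-\Big(\tau\frac{d}{dt}+1\Big)^r\hat z\longrightarrow 0 . \tag{2}$$
For $r=0$ it estimates $z$ itself. For $r>0$ it estimates a low-pass version of $z$, from which $z$ is obtained by $r$ differentiations.

Hautus showed that such an observer exists for $r=0$ exactly when $\Sigma$ is strong$^\star$ functional detectable, and for some $r$ exactly when $\Sigma$ is strongly functional detectable. Tests for these properties, intended for numerical use, are proposed in (Di Loreto and Ébérard, 2025). Further rank tests and a design procedure are given in (Darouach, 2026). These tests decide existence. They do not estimate $\|W\|_\infty$, the gain from sensor noise to $\hat z$.

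This paper asks how far frequency conditions for existence can be strengthened into guarantees on the gain. We write the conditions as inequalities, fix their constants, and look for the least $r$ that gives a gain bounded in terms of these constants and the dimensions.

The closest quantitative results belong to the corona problem (Carleson, 1962). A contractive analytic matrix with $m$ columns and singular values at least $\delta$ has an analytic left inverse of norm $O(\delta^{-m-1}\log(1/\delta))$ (Trent, 2002; Treil and Wick, 2005). Nearly matching lower bounds are in (Treil, 2004), and a geometric approach is in (Treil and Wick, 2009). For two polynomials of bounded degree, a bound of order $\delta^{-2}$ is given in (Fricain et al., 2023). It is also known that pointwise domination does not imply membership in an ideal of $H^\infty$ (Rao, 1967). Our example borrows from this literature the device of two nearby multiple zeros. These results do not give the number sought here, since the margin of a plant may vanish at infinite frequency and the answer depends on the state dimension.

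The main contributions are an upper bound on the number of differentiations (Theorem 7) and a family of stable plants that attains it for all $n,m,j,k$ and all $\ell\le k+1$ (Theorem 11).

## II. Notations

Let $\mathbb C^+$ be the closed right half-plane. A rational matrix is stable if it has no pole in $\mathbb C^+$. Rational matrices may have complex coefficients unless they are called real. Vector norms are Euclidean, matrix norms are induced, and $\|\cdot\|_\infty$ is the supremum over the imaginary axis. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and their product is denoted by $\operatorname{vol}$. Set
$$P(s)=\begin{bmatrix}sI-A&-B\\ C&D\end{bmatrix},\qquad L=\begin{bmatrix}E&F\end{bmatrix},\qquad \zeta=\frac1{1+s},\qquad b_\lambda(s)=\frac{s-\lambda}{s+\bar\lambda}.$$
The variable $\zeta$ maps $\mathbb C^+\cup\{\infty\}$ onto the disc $|\zeta-\frac12|\le\frac12$. The transfer matrices from $u$ to $y$ and to $z$ are denoted by $G$ and $g$.

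We write $a\lesssim b$ if $a$ is at most $b$ times a constant that depends only on the parameters $n,m,j,k,\ell,K$ of Definition 4. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## III. Preliminaries

**Definition 1** (Hautus, 1983; terminology of Di Loreto and Ébérard, 2025). System $\Omega$ is a *strong stable integrating functional observer* with $r$ differentiations and time constant $\tau>0$ if (2) holds for all inputs and all initial states of $\Sigma$ and $\Omega$. For $r=0$ it is a *strong functional observer*. Its *gain* is $\|W\|_\infty$.

Suppose that a real proper stable matrix $X=[M\ \ N]$ solves
$$XP=\zeta^rL. \tag{3}$$
Then a minimal realization of $N$ is such an observer with $\tau=1$ (Hautus, 1983). Any other $\tau$ is obtained by multiplying $N$ by $\big((1+s)/(1+\tau s)\big)^r$. By Theorems 3.2 and 3.8 of that paper, strong$^\star$ functional detectability is equivalent to solvability of (3) for $r=0$. Strong functional detectability is equivalent to its solvability for some $r$.

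Conversely, every observer in Definition 1 satisfies
$$W\text{ is stable},\qquad (\tau s+1)^rWG=g. \tag{4}$$
Stability follows from (2) with $x(0)=0$ and $u=0$. The identity follows from (2) with growing exponential inputs and matching initial states.

**Definition 2.** System $\Sigma$ passes the *$j$-frequency test* with index $\ell$ and constant $K$ if
$$\int_{-\infty}^0\Big|\sum_{i=1}^j \frac{e^{\lambda_it}Lv_i}{(1+\lambda_i)^\ell}\Big|^2dt\le K^2\int_{-\infty}^0\Big|\sum_{i=1}^j e^{\lambda_it}P(\lambda_i)v_i\Big|^2dt$$
for all distinct $\lambda_i$ with positive real part and all $v_i\in\mathbb C^{n+m}$.

The test compares the energy of the filtered functional with that of the measurement and of the residual $\dot x-Ax-Bu$. It becomes stronger as $j$ increases. For $j=1$ it reads
$$|Lv|\le K|1+s|^\ell\,|P(s)v|\qquad(s\in\mathbb C^+,\ v\in\mathbb C^{n+m}). \tag{5}$$
By Lemma 15 (in appendix), the test holds if and only if, for any $j$ such points, some proper stable $X$ with $\|X\|_\infty\le K$ satisfies $XP=\zeta^\ell L$ at these points.

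For existence alone, one frequency is enough.

**Lemma 3.** Equation (3) with $r=\ell$ has a real proper stable solution if and only if (5) holds for some $K$.

**Proof.** A solution gives (5) with $K=\|X\|_\infty$. Conversely, assume (5), and let $v$ be a rational vector such that $\zeta Pv$ is proper stable. Then $\zeta^{\ell+1}Lv$ is bounded on $\mathbb C^+$, hence proper stable. Lemma 16 (in appendix) gives the solution. $\square$

**Definition 4.** Fix integers $n,m,j\ge1$ and $k,\ell\ge0$. For $K\ge1$, let $\mathcal C(K)$ be the class of systems (1) with $n$ states, $m$ inputs and outputs of any dimensions such that:

- (a) $\left\|\begin{bmatrix}A\\C\end{bmatrix}\right\|\le K$;
- (b) $|x|\le K|1+s|^k|P(s)v|$ for all $s\in\mathbb C^+$ and all $v=(x,u)\in\mathbb C^{n+m}$;
- (c) the $j$-frequency test holds with index $\ell$ and constant $K$.

Condition (b) is (5) for the state, so it is a quantitative form of strong detectability. By Lemma 3, every member of $\mathcal C(K)$ has an observer with $\ell$ differentiations. The cost of a common gain bound will be expressed by
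$$e=\max_{1\le d\le k+1}e_d,\qquad e_d=\big(\min\{n,md\}-j\big)\Big(\frac{k+1}d-1\Big), \tag{6}$$
where $d$ is an integer. Note that $e\ge e_{k+1}=0$.

**Example 5.** For large $R$, let $\dot x_i=-x_i+u_i$ for $i=1,2$, let $z=R^{-2}u_2$, and let
$$y=\begin{bmatrix}-x_1+(R^{-1}+R^{-2})u_1\\ x_1-x_2-R^{-1}u_1+(R^{-1}+R^{-2})u_2\\ x_2-R^{-1}u_2\end{bmatrix}.$$
Section V shows that (5) holds with $\ell=0$ and $K$ independent of $R$. Yet every strong functional observer has gain at least $R/2$.

**Remark 6.** We rely on (3) rather than on the subspace inclusion of (Di Loreto and Ébérard, 2025, Theorem 12). As printed, that inclusion does not ensure properness. Its left side is $\{0\}$ for Example 5 of that paper, which is strongly but not strong$^\star$ functional detectable.

## IV. Sufficient number of differentiations

**Theorem 7.** Let $r=\ell+\lceil e\rceil$. For every $\Sigma\in\mathcal C(K)$, equation (3) has a real proper stable solution with $\|X\|_\infty\lesssim1$.

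The proof needs three intermediate results. Lemma 8 selects at most $n$ well-separated frequencies. Lemma 9 shows that it suffices to solve (3) at these frequencies. Lemma 10 limits how tightly they can cluster, and is the source of formula (6).

We first normalize the input. By (5), $\operatorname{Ker}\left[\begin{smallmatrix}-B\\D\end{smallmatrix}\right]\subseteq\operatorname{Ker}F$. After removing this kernel and changing input coordinates, $\left[\begin{smallmatrix}-B\\D\end{smallmatrix}\right]$ has $m'\le m$ orthonormal columns. This preserves (a)–(c) and the solutions of (3). Now $|u|\le|P(s)v|+(|s|+K)|x|$, so (b) gives
$$|v|\lesssim|1+s|^{k+1}|P(s)v|\qquad(s\in\mathbb C^+). \tag{7}$$

Let $\Delta(s)$ be the vector of maximal minors of $P(s)$. It is a real polynomial of degree at most $n$. By the Cauchy–Binet formula, $|\Delta|=\operatorname{vol}P$, which is positive on $\mathbb C^+$. Let $f$ be a real polynomial without zeros in $\mathbb C^+$ such that $f(s)f(-s)=\Delta(-s)^T\Delta(s)$.

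Let $\mathcal V$ be the complex span of the coefficients of $\Delta$. It has dimension at most $n+1$ and is closed under conjugation. For $\alpha\in\mathcal V$ with $|\alpha|\le\frac12$, set
$$\varphi_\alpha(s)=f(-s)+\alpha^T\Delta(s).$$
On the imaginary axis,
$$\tfrac12|\Delta|\le|\varphi_\alpha|\le\tfrac32|\Delta|. \tag{8}$$
Hence $\deg\varphi_\alpha=\deg f=\deg\Delta$. By continuity in $\alpha$, all roots of $\varphi_\alpha$ have positive real part.

**Lemma 8.** One can choose $\alpha$ so that $\varphi=\varphi_\alpha=a_0\prod_i(s-\lambda_i)$ has simple roots and, if $\deg\varphi\ge2$,
$$|\Delta(s)|\lesssim|a_0|\prod_i\big(|s-\lambda_i|+\rho_i\big)\qquad(s\in\mathbb C), \tag{9}$$
where $\rho_i$ is the distance from $\lambda_i$ to the nearest other root.

**Proof.** Assume $\deg f\ge2$. The discriminant of $\varphi_\alpha$ is a polynomial in $\alpha$ of degree at most $2n$. It is not identically zero. Indeed, choose $\alpha$ such that $\alpha^T\Delta$ vanishes at no root of $f(-s)$. Then $\varphi_{\theta\alpha}$ has a multiple root only when $\theta$ is one of the finitely many critical values of $-f(-s)/\alpha^T\Delta(s)$.

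Now let $\alpha$ maximize the modulus of the discriminant on $|\alpha|\le\frac14$. By equivalence of norms on polynomials of bounded degree, its gradient on the ball of radius $\frac12$ is at most a constant times this maximum. So it has no zero in a ball centered at $\alpha$ whose radius $c\le\frac14$ depends only on $n$.

Fix a root $\lambda_i$. Take a unit vector $\beta\in\mathcal V$ such that $\psi=\beta^T\Delta$ satisfies $\psi(\lambda_i)=|\Delta(\lambda_i)|$. For $|\theta|<c$ the roots of $\varphi+\theta\psi$ are simple, so $\lambda_i$ continues to an analytic root $\lambda(\theta)$.

The value $\psi(\lambda(\theta))$ is never zero. Otherwise this point would be a root for every $\theta$, and simplicity would force $\lambda(\cdot)$ to be constant, contradicting $\psi(\lambda_i)\ne0$. Thus $\theta=-(\varphi/\psi)(\lambda(\theta))$. It follows that $\lambda(\cdot)$ is injective and omits the other roots of $\varphi$. Koebe's one-quarter theorem gives
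$$\frac{|\Delta(\lambda_i)|}{|\varphi'(\lambda_i)|}=|\lambda'(0)|\le\frac{4\rho_i}{c}.$$
By (8), $|\Delta/\varphi|\le2$ at infinity. Partial fractions then give
$$|\Delta(s)/\varphi(s)|\le2+\frac4c\sum_i\frac{\rho_i}{|s-\lambda_i|},$$
which implies (9). $\square$

**Lemma 9.** Let $r\ge\ell$, and let $X_0$ be proper stable and satisfy (3) at the roots of $\varphi$. Then (3) has a real proper stable solution with $\|X\|_\infty\lesssim1+\|X_0\|_\infty$.

**Proof.** Let $J_I$ be the matrix that selects a set $I$ of $n+m'$ rows, so that $\Delta_I=\det(J_IP)$. Define the stable matrices
$$\beta(s)=\frac{\Delta(-s)}{f(s)}+\alpha,\qquad \Psi=\sum_I\beta_I\operatorname{adj}(J_IP)J_I .$$
Then $\Psi P$ is $\beta^T\Delta=\varphi$ times the identity.

At a point of the imaginary axis we have $|\beta|\le\frac32$. Write $P=QT$ there, with $Q$ an isometry and $T$ square. Then $|\det T|=|\Delta|$ and
$$P\Psi=(\det T)\,Q\sum_I\beta_I\operatorname{adj}(J_IQ)J_I .$$
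Apply the last sum to a unit vector $y$. By Cramer's rule, entry $i$ of the result is $\beta^T$ times the vector of maximal minors of $Q$ with column $i$ replaced by $y$. That vector has norm at most one, by Hadamard's inequality. Hence $\|P\Psi\|\lesssim|\Delta|\le2|\varphi|$ on the axis.

The residual $S=\zeta^rL-X_0P$ vanishes at the simple roots of $\varphi$, so $S/\varphi$ is stable. By (5), $|Sv|\le(K+\|X_0\|_\infty)|Pv|$ on the axis. Therefore
$$X=X_0+S\Psi/\varphi$$
is stable, solves (3) and has the required bound on the axis. In particular it is proper. Replacing it by $\frac12\big(X(s)+\overline{X(\bar s)}\big)$ makes it real. $\square$

**Lemma 10.** Let $\lambda\in\mathbb C^+$, $R=|1+\lambda|$ and $V(\rho)=\max_{|s-\lambda|\le\rho}|\Delta(s)|$. For all $Z\ge1$,
$$V(R)\lesssim R^{e}Z^j\,V(R/Z).$$

**Proof.** If $R\le8K$, then $V(R)\lesssim1\lesssim|\Delta(\lambda)|$ by (a) and (7), and the claim holds.

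Let $R>8K$. For $Y\ge1$, let $\mathcal D_Y$ be the disc $|s-\lambda|\le R/(2Y)$. On $\mathcal D_1$ we have $2K\le R/4\le|s|\le2R$. Block elimination turns $P$ into $\operatorname{diag}(sI-A,G)$, using triangular factors that are bounded and have bounded inverses. Thus $|\Delta|\asymp R^n\operatorname{vol}G$ on $\mathcal D_1$.

Set $\Theta(Y)=\max_{\mathcal D_Y}\operatorname{vol}G$. By Lemma 17(i) (in appendix),
$$V(R/Y)\asymp R^n\Theta(Y),\qquad \Theta(1)\lesssim Y^n\Theta(Y). \tag{10}$$
We must therefore show that $Z^{-j}\Theta(1)/\Theta(Z)\lesssim R^e$.

Put $Z_d=R^{(k+1)/d-1}$ and $Z_0=\infty$. Choose $d\in\{0,\dots,k\}$ with $Z_{d+1}\le Z<Z_d$. If $md\ge n$, then (10) concludes, because $Z^{n-j}\le\max\{1,R^{e_d}\}$. Assume from now on that $md<n$.

As a function of $1/s$, the matrix $G$ is analytic and bounded on $|1/s|\le3/(4K)$. Let $\hat G$ be its Taylor polynomial of degree $d$ in this variable, centered at $1/\lambda$. Then $s^d\hat G$ is a polynomial in $s$ of degree at most $d$, and
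$$\|G-\hat G\|\lesssim(RY)^{-d-1}\quad\text{on }\mathcal D_Y. \tag{11}$$

On $\mathcal D_Z\cap\mathbb C^+$, all singular values of $G$ are $\gtrsim R^{-k-1}$. This is (7) with $v=((sI-A)^{-1}Bu,u)$. Since $Z\ge Z_{d+1}$, the error (11) is $\lesssim R^{-k-1}$ there, so $\sigma_i(\hat G)\lesssim\sigma_i(G)$. For $0\le i\le m'$, the $i$-th compound matrix of $\hat G$ therefore satisfies
$$\|\wedge^i\hat G\|=\sigma_1(\hat G)\cdots\sigma_i(\hat G)\lesssim R^{(k+1)(m'-i)}\,\Theta(Z)\quad\text{on }\mathcal D_Z\cap\mathbb C^+ .$$
This set contains a radius of $\mathcal D_Z$, and $s^{id}\wedge^i\hat G$ is a polynomial of degree at most $id$. By Lemma 17(ii) and (i), for $1\le Y\le Z$,
$$\|\wedge^i\hat G\|\lesssim(Z/Y)^{id}R^{(k+1)(m'-i)}\,\Theta(Z)\quad\text{on }\mathcal D_Y .$$
Expanding $\operatorname{vol}G\le\prod_i\big(\sigma_i(\hat G)+\|G-\hat G\|\big)$ and using (11), we obtain
$$\Theta(Y)\lesssim\max\big\{(Z/Y)^d,\ R^{k-d}Y^{-d-1}\big\}^m\,\Theta(Z). \tag{12}$$
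Here $m'$ has been replaced by $m$, which is allowed since the maximum is at least one.

Let $Y_0=\max\{1,R^{k-d}Z^{-d}\}$. Then $Y_0\le Z$, because $Z\ge Z_{d+1}$. We use (12) twice:

- With $Y=1$, it gives $\Theta(1)\lesssim Z^{md}Y_0^m\,\Theta(Z)$.
- With $Y=Y_0$ and (10), it gives $\Theta(1)\lesssim Z^{md}Y_0^{n-md}\,\Theta(Z)$.

Consequently
$$Z^{-j}\,\Theta(1)/\Theta(Z)\lesssim Z^{md-j}\,Y_0^{\min\{m,\,n-md\}} .$$
At $Z=Z_{d+1}$ we have $Y_0=Z$, and the right side equals $R^{e_{d+1}}$. If $d=0$, the right side decreases with $Z$. If $d\ge1$, its logarithm is convex in $\log Z$, and it equals $R^{e_d}$ at $Z=Z_d$, where $Y_0=1$. In both cases it is at most $R^e$. $\square$

**Proof** (of Theorem 7). Order the roots of $\varphi$ by the size of $|1+\lambda_i|$. Start a new group whenever two consecutive sizes have ratio greater than $2$. Sizes within a group are then comparable. For roots $\lambda,\mu$ in different groups,
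$$|b_\mu(\lambda)|\ge\frac{\big||1+\lambda|-|1+\mu|\big|}{|1+\lambda|+|1+\mu|}\ge\frac13 . \tag{13}$$

First, consider one group $\Gamma$, with $\nu$ roots whose sizes are comparable to $R\ge1$. For $\mathcal S\subseteq\Gamma$, let $\kappa(\mathcal S)$ be the infimum of $\|X\|_\infty$ over proper stable $X$ with $XP=\zeta^\ell L$ on $\mathcal S$. We claim that
$$\kappa(\Gamma)\lesssim R^e. \tag{14}$$
By (c), $\kappa(\mathcal S)\le K$ when $|\mathcal S|\le j$. This proves (14) if $\nu\le j$.

If $|\mathcal S|>j$, choose $\mu,\mu'\in\mathcal S$ at distance $\operatorname{diam}\mathcal S$. Let $X$ and $X'$ be solutions on $\mathcal S\setminus\{\mu'\}$ and $\mathcal S\setminus\{\mu\}$, respectively. Then
$$X+\frac{b_\mu}{b_\mu(\mu')}\,(X'-X)$$
is a solution on $\mathcal S$, and $|b_\mu(\mu')|\gtrsim\operatorname{diam}\mathcal S/R$. Repeating this step with the subset of larger $\kappa$ produces sets $\Gamma=\mathcal S_\nu\supset\dots\supset\mathcal S_j$ with $|\mathcal S_i|=i$ and
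$$\kappa(\Gamma)\lesssim\prod_{i=j+1}^\nu\frac R{\operatorname{diam}\mathcal S_i}.$$

Take $\lambda\in\mathcal S_j$. We may assume $R=|1+\lambda|$. Let $0=\delta_1<\delta_2\le\dots\le\delta_\nu$ be the distances from $\lambda$ to the points of $\Gamma$. Since $\mathcal S_i$ contains $\lambda$ and has $i$ points, $\operatorname{diam}\mathcal S_i\ge\delta_i$. Set $\rho=\delta_{j+1}$. If $\rho>R$, then (14) follows, so let $\rho\le R$.

Every root of $\varphi$ satisfies $\rho_i\le\max\{|\lambda-\lambda_i|,\rho\}$. Hence (9) gives
$$V(\rho)\lesssim|a_0|\prod_i\max\{|\lambda-\lambda_i|,\rho\}.$$
The disc of radius $2R$ centered at $\lambda$ contains a segment of the imaginary axis of length $R$. Using (8) on this segment together with Lemma 17, we get
$$V(R)\gtrsim\max_{|s-\lambda|\le R}|\varphi(s)|\ge|a_0|\prod_i\max\{|\lambda-\lambda_i|,R\}.$$
Divide the two estimates. Each root outside $\Gamma$ contributes a factor at most one, so
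$$\frac{V(\rho)}{V(R)}\lesssim\Big(\frac\rho R\Big)^j\prod_{i=j+1}^\nu\frac{\delta_i}R .$$
Lemma 10 with $Z=R/\rho$ now gives $\prod_{i>j}(R/\delta_i)\lesssim R^e$. This proves (14). Let $X_\Gamma$ be a solution on $\Gamma$ with $\|X_\Gamma\|_\infty\lesssim R^e$.

Second, we combine the groups. For $\lambda\in\Gamma$, define
$$\chi_\lambda(s)=\frac{\lambda+R}{(1+\lambda)(s+R)}\prod_{\mu\notin\Gamma}\frac{b_\mu(s)}{b_\mu(\lambda)},$$
where $\mu$ ranges over the other roots of $\varphi$. Define $h_\Gamma$ by
$$(1+s)h_\Gamma=1-\prod_{\lambda\in\Gamma}\big(1-(1+s)\chi_\lambda\big).$$
By (13), $\|\chi_\lambda\|_\infty\lesssim1/R$ and $\|(1+s)\chi_\lambda\|_\infty\lesssim1$. Expanding the product shows that $h_\Gamma$ is stable and obeys the same two bounds. Moreover, $h_\Gamma=\zeta$ on $\Gamma$ and $h_\Gamma=0$ at the other roots. Therefore
$$X_0=\sum_\Gamma(1+s)\,h_\Gamma^{\lceil e\rceil+1}X_\Gamma$$
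satisfies (3) at every root of $\varphi$, and $\|X_0\|_\infty\lesssim1$. If $\varphi$ has no root, take $X_0=0$. Lemma 9 completes the proof. $\square$

## V. Necessary number of differentiations

We now show that Theorem 7 cannot be improved, even for stable plants with a scalar functional. In this section, implied constants depend only on $n,m,j,k,\ell$.

**Theorem 11.** Let $\ell\le k+1$. There are a constant $K$ and systems $\Sigma_R\in\mathcal C(K)$, defined for all large $R$, with $A$ Hurwitz, $z$ scalar and uniformly bounded matrices, having the following property. Every observer for $\Sigma_R$ with $r$ differentiations and time constant $\tau$ satisfies
$$\|W\|_\infty\ge\frac{2^{1-n}R^{\ell+e}}{(1+2\tau R)^r}. \tag{15}$$

The systems are built from chains
$$\dot x_{i,1}=-x_{i,1}+u_i,\qquad \dot x_{i,l+1}=-x_{i,l+1}+x_{i,l}\quad(1\le l<d_i).$$
Since $x_{i,l}=\zeta^lu_i$, any polynomial in $\zeta$ of degree at most $d_i$, applied to $u_i$, is an admissible output. States outside the chains obey $\dot x=-x$. Inputs outside the chains act on nothing and are omitted from $G$ and $g$.

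**Lemma 12.** Consider a family of such plants with uniformly bounded matrices. Assume that:

1. $|G(s)u|\gtrsim|\zeta|^{k+1}|u|$ on $\mathbb C^+$;
2. for any $j$ points with positive real part, some proper stable row $H$ with $\|H\|_\infty\lesssim1$ satisfies $HG=\zeta^\ell g$ at these points.

Then the family lies in $\mathcal C(K)$ for some $K$.

**Proof.** Condition (a) is assumed. On $\mathbb C^+$ we have $\|(sI-A)^{-1}\|\lesssim|\zeta|\le1$. Write $Pv=(\eta,y)$. Then
$$Gu=y-C(sI-A)^{-1}\eta,\qquad x=(sI-A)^{-1}(Bu+\eta),$$
and assumption 1 gives (b). Next set $M=(\zeta^\ell E-HC)(sI-A)^{-1}$. The row $[M\ \ H]$ is proper, stable and uniformly bounded, and $[M\ \ H]P=\zeta^\ell L$ at the given points. This gives (c). $\square$

**Proof** (of Theorem 11). Put $w=\zeta-1/R$.

Suppose first that $e=0$. Take one chain of length one, with $y=(wu,\,R^{-\ell}u)$ and $z=u$. The row
$$H=\big[(\zeta^\ell-R^{-\ell})/w\ \ \ 1\big]$$
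is a polynomial in $\zeta$ with bounded coefficients, and $HG=\zeta^\ell$ identically. Since $\ell\le k+1$, both assumptions of Lemma 12 hold. Evaluating (4) at $s=R-1$, where $w=0$, gives (15).

Suppose now that $e>0$. Choose $d$ with $e_d=e$, and set $\nu=\min\{n,md\}$. Then $d\le k$ and $\nu>j$. Also $d\le n$, since otherwise $e_n>e_d$. We can therefore take $h\le m$ chains with lengths $d_i\le d$, total length $\nu$, and $d_h=d$. Let
$$\epsilon=R^{-(k+1)/d},\qquad c_0=R^\ell(R\epsilon)^{j-1}.$$
Note that $R\epsilon\to0$. Define $\Sigma_R$ by
$$y_i=w^{d_i}u_i-(w-\epsilon)^{d_{i+1}}u_{i+1}\quad(0\le i\le h),\qquad z=c_0\epsilon^du_h, \tag{16}$$
where the terms in $u_0$ and $u_{h+1}$ are absent. All matrices are bounded, because $c_0\epsilon^d\le R^{\ell-k-1}\le1$.

First, we check assumption 1. Divide column $i$ of $G$ by $(|w|+|w-\epsilon|)^{d_i}$. The result is bidiagonal, with entries $-a^{d_i}$ and $b^{d_i}$ in column $i$, where $|a|+|b|=1$. Every such matrix is injective. By compactness, and since $w$ is bounded,
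$$\sigma_{\min}(G)\gtrsim(|w|+\epsilon)^d\gtrsim|\zeta|^{k+1}.$$
The last step uses $\epsilon^d=R^{-k-1}$ when $|\zeta|\le2/R$, and $|w|\ge|\zeta|/2$ otherwise.

Second, we check assumption 2. Put $\xi=w/\epsilon$ and $n_i=d_1+\dots+d_i$, with $n_0=0$. For $\beta\in\{2,\dots,j+2\}$, let $q_\beta=\xi^\nu-\beta(\xi-1)^\nu$, and define a row $\mathcal N$ by
$$\mathcal N_i=\frac{\beta\,\xi^{\nu-d-n_i}(\xi-1)^{n_i}}{q_\beta}\quad(0\le i<h),\qquad \mathcal N_h=\frac{\xi^{\nu-d}}{q_\beta}.$$
Substitution gives $\mathcal NG=[0\ \cdots\ 0\ \ \epsilon^d]$. Thus $H_0=c_0\zeta^\ell\mathcal N$ satisfies $H_0G=\zeta^\ell g$ identically.

On the imaginary axis, $1/R\le|w|\le2$ and $|\zeta|\le2|w|$. Hence $|\xi|$ is large there, $|\mathcal N|\lesssim|\xi|^{-d}$, and
$$|H_0|\lesssim(R|w|)^{k+1}\epsilon^d|w|^{-d}=|w|^{k+1-d}\lesssim1 .$$

It remains to remove the unstable poles of $H_0$. The $j+1$ polynomials $q_\beta$ do not depend on $R$. They have simple roots, and no two of them share a root. Given $j$ test points $\lambda$, we can therefore choose $\beta$ so that all roots of $q_\beta$ are at distance $\gtrsim1$ from all test points, in the coordinate $\xi$.

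In the coordinate $s$, each of these roots gives a point $\mu=R(1+o(1))$, at which $|ds/d\xi|\asymp\epsilon R^2$. The residue $U_\mu$ of $H_0$ at $\mu$ thus satisfies $|U_\mu|\lesssim R(R\epsilon)^j$. Each test point satisfies $|\mu-\lambda|\gtrsim\epsilon R^2$. Since $|\mu+\bar\lambda|\le|\mu-\lambda|+2\operatorname{Re}\mu$, it follows that $|b_\lambda(\mu)|\gtrsim R\epsilon$. Consequently
$$H=H_0-\sum_\mu\frac{U_\mu}{s-\mu}\prod_\lambda\frac{b_\lambda(s)}{b_\lambda(\mu)}$$
is stable, agrees with $H_0$ at the test points, and has $\|H\|_\infty\lesssim1$. By Lemma 12, $\Sigma_R\in\mathcal C(K)$ with $K$ independent of $R$.

Last, consider any observer, and set $N=(\tau s+1)^rW$. By (4), $N$ is stable and
$$N_iw^{d_i}=N_{i-1}(w-\epsilon)^{d_i}\quad(1\le i<h),\qquad N_hw^d-N_{h-1}(w-\epsilon)^d=c_0\epsilon^d .$$
The first equations show that $N_{h-1}$ vanishes to order at least $\nu-d$ at $w=\epsilon$. By the last one, $N_h-c_0(\epsilon/w)^d$ vanishes there to order at least $\nu$. The Taylor coefficient of $(w-\epsilon)^{\nu-1}$ in $N_h$ therefore has modulus
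$$c_0\binom{d+\nu-2}{\nu-1}\epsilon^{1-\nu}\ge c_0\,\epsilon^{1-\nu}.$$
The disc $|w-\epsilon|\le1/(2R)$ corresponds to points $s\in\mathbb C^+$ with $|s|\le2R$. Cauchy's estimate on this disc gives
$$(1+2\tau R)^r\|W\|_\infty\ge c_0(2R\epsilon)^{1-\nu}=2^{1-\nu}R^\ell(R\epsilon)^{j-\nu}=2^{1-\nu}R^{\ell+e}.$$
Since $\nu\le n$, this proves (15). $\square$

The right side of (15) is unbounded in $R$ whenever $r<\ell+e$. Together with Theorem 7, this gives the announced formula.

**Corollary 13.** Let $\ell\le k+1$, fix $\tau>0$, and let $K$ be large enough in terms of $n,m,j,k,\ell$. The members of $\mathcal C(K)$ have observers with $r$ differentiations, time constant $\tau$ and a common gain bound if and only if
$$r\ge\ell+\lceil e\rceil .$$

**Example 14** (Example 5 continued). This plant is (16) for $n=m=2$, $j=k=d=1$ and $\ell=0$, so $e=1$. By (15), every strong functional observer has gain at least $R/2$. By Theorem 7, one differentiation gives a gain bounded independently of $R$.

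## VI. Discussion

We now specialize the formula to the usual reconstruction problems.

### A. State reconstruction: $[E\ \ F]=[I_n\ \ 0]$

Take $j=1$ and $\ell=k$, so that (b) and (c) coincide. By Theorem 7, $k+\lceil e\rceil$ differentiations suffice.

They are also necessary. For $j=1$ and $\ell=k+1$, the plants of Theorem 11 have $z=u_h=(1+s)x_{h,1}$. Given a state observer, apply the last step of that proof to $(1+s)$ times the row that estimates $x_{h,1}$. This gives $(1+2\tau R)^r\|W\|_\infty\gtrsim R^{k+e}$.

When $m\ge n$, we have $e=(n-1)k$. Each plant then has an observer with $k$ differentiations, whereas a common gain bound requires exactly $nk$.

### B. Input reconstruction: $[E\ \ F]=[0\ \ I_m]$

This is the inversion problem of (Di Loreto and Eberard, 2023). Take $j=1$ and $\ell=k+1$, and append the unused inputs of $\Sigma_R$ to $y$. Assumption 1 of Lemma 12 then gives (5) for $z=u$, and the lower bound is unchanged. The exact number of differentiations is $k+1+\lceil e\rceil$.

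### C. Functional reconstruction without differentiation

Take $\ell=0$, so that every plant in the class is strong$^\star$ functional detectable. By (6),
$$e=0\iff j\ge\min\{n,mk\}.$$
Thus one frequency decides whether a strong functional observer exists. The $j$-frequency test bounds its gain exactly when $j\ge\min\{n,mk\}$.

For $j<n$, condition (b) cannot be dropped. Indeed $e\ge(n-j)\big((k+1)/n-1\big)$ for $k\ge n$, and this tends to infinity with $k$, even for a single input.

### D. Large state dimension

The arithmetic–geometric mean inequality gives
$$e_d\le m(k+1)+j-md-\frac{j(k+1)}d\le\Big(\sqrt{m(k+1)}-\sqrt j\Big)^2 .$$
Equality holds when $d=\sqrt{j(k+1)/m}$ is an integer not exceeding $\min\{k+1,n/m\}$. The number of additional differentiations is therefore bounded independently of $n$, although the gain bound in Theorem 7 is allowed to depend on $n$.

## VII. Conclusion

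A frequency condition that ensures existence of a functional observer need not bound its gain. For LTI observers and the classes $\mathcal C(K)$ with $\ell\le k+1$ and $K$ large, a common gain bound costs exactly $\lceil e\rceil$ additional differentiations. For $\ell>k+1$, only sufficiency has been proved. The dependence of the gain bound on $n$ and $K$ has not been optimized.

## VIII. Appendix

**Lemma 15** (tangential Nevanlinna–Pick theorem; see Ball et al., 1990). Let $\lambda_1,\dots,\lambda_j$ be distinct points with positive real part, and let $U_a,V_a$ be matrices of compatible sizes. There is a proper stable $X$ with $\|X\|_\infty\le K$ and $X(\lambda_a)U_a=V_a$ for all $a$ if and only if the block matrix
$$\left[\frac{K^2U_a^*U_b-V_a^*V_b}{\bar\lambda_a+\lambda_b}\right]_{a,b}$$
is positive semidefinite.

**Lemma 16** (Brands and Hautus, 1982, Lemma 3.7, for the ring of real proper stable functions). Let $\mathbf A,\mathbf B$ be real proper stable matrices. Then $X\mathbf A=\mathbf B$ has a real proper stable solution if and only if $\mathbf Bv$ is proper stable for every real rational vector $v$ such that $\mathbf Av$ is proper stable.

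**Lemma 17.** Let $\psi$ be a polynomial of degree at most $N$ with values in a complex normed space. Fix $\lambda\in\mathbb C$ and set $|\psi|_\rho=\max_{|s-\lambda|\le\rho}\|\psi(s)\|$.

- (i) $|\psi|_{Z\rho}\le Z^N|\psi|_\rho$ for $Z\ge1$.
- (ii) $|\psi|_\rho\le c_N\max_{\mathcal I}\|\psi\|$ for every segment $\mathcal I$ of length $\rho$ in the disc $|s-\lambda|\le2\rho$, where $c_N$ depends only on $N$.
- (iii) If $\psi=a_0\prod_i(s-\lambda_i)$, then $|\psi|_\rho\ge|a_0|\prod_i\max\{|\lambda-\lambda_i|,\rho\}$.

**Proof.** For (i), apply the maximum principle to $\psi(s)/(s-\lambda)^N$ outside the disc of radius $\rho$. For (ii), use Lagrange interpolation at $N+1$ equally spaced points of $\mathcal I$. Statement (iii) follows from Jensen's formula. $\square$
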